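\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sumi}{\sum_{i,\: i\to j}}
\newcommand{\sumj}{\sum_{j,\: i\to j}}
\newcommand{\sumij}{\sum_{i\to j}}
\DeclareMathOperator{\grad}{grad}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[A Short Convergence Proof for Iterative Filtering]
{A Short Convergence Proof\\ for Iterative Filtering with Nonnegative Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterative filtering of de Kerchove and Van Dooren averages
ratings with weights that decrease with each rater's distance from
the consensus. We give a short elementary proof that it converges to
a unique solution when the weights are positive on a box containing
the ratings. Any sparsity pattern and item-dependent parameters are
allowed. The proof consists of one identity, one use of the
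Cauchy--Schwarz inequality and a computation with a quartic in one
variable. When the weights are nonnegative on the box, the iteration
still converges to the unique maximizer of its potential there. When
they are nonnegative only at the iterates, we show that uniqueness
can fail, and we use {\L}ojasiewicz's inequality to prove that
convergence survives, provided that raters of weight zero are not
reset to weight one.
\end{abstract}

\maketitle

\section{Introduction}

A website that collects ratings has to turn them into one score per
item, although some of its raters are careless or dishonest. De
Kerchove and Van Dooren \cite{KV07} proposed to alternate two
operations. Each item receives a weighted average of its ratings.
Then the rating of item $j$ by rater $i$ receives the weight, or
\emph{trust}, $T_{ij}=c_j-d_i$, where $c_j$ is a parameter and $d_i$
is the mean squared gap between the ratings of $i$ and the current
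scores. Two questions decide whether this defines a score:

\medskip
\noindent\textit{- Does the iteration settle down?}\\
\textit{- Could other scores be equally consistent with the ratings?}
\medskip

Theorem 1 of \cite{KV07} asserts convergence to a unique vector when
the $c_j$ are chosen so that $T$ is nonnegative at each step. That
vector is described both as the only solution of the fixed point
equations and as the maximizer of a quartic $\psi$. We must
distinguish an \emph{a priori} choice of the $c_j$, which makes $T$
nonnegative for all scores in the range of the ratings, from a choice
that only works \emph{along the run}. In the first reading we prove
convergence to the unique maximizer of $\psi$, and we prove that
there is no other solution if $T$ is positive on that range. In the
second reading we prove convergence to a solution, leaving out a rule
of \cite{KV07} that resets zero rows of $T$. These qualifications
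cannot be dropped, because the theorem is false if taken word for
word: two raters and one item can produce three solutions, and the
reset rule can produce a cycle.

In \cite{KV07}, the proof is sketched for equal $c_j$. It rests on
the quasiconcavity of $\psi$, which can fail even when $T$ is
positive on the whole cube. In \cite{KV10}, the same authors give the
closest earlier proof known to us; see also \cite{KV09,K09}. As we
recall it, it assumes a single parameter and positive weights on a
box, and treats the iteration as a gradient method. Two optima are
excluded by restricting the quartic to a line. Saddle points need a
further, global argument, based on the direction of the gradient on
the boundary of the box. In \cite{Li,Saude}, contraction estimates
are used instead, for related schemes with restrictions on a penalty
parameter.

Our point is that saddle points can be excluded by a direct estimate.
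The ratings above a weighted average balance those below it. Together
with Cauchy--Schwarz, this shows that if $T$ is positive on the box,
then the Hessian of $\psi$ is negative semidefinite at \emph{every}
solution (Lemma \ref{lem_bal}). The proof in that case needs no study
of the boundary, no classification of stationary points and no cited
result. Sparsity and unequal $c_j$ cost nothing.

Let us make clear what is borrowed. The potential for equal $c_j$ and
the idea of restricting it to a line are due to de Kerchove and Van
Dooren. The ascent step is the usual minorization argument for
reweighted least squares \cite{HL}, and our use of Cauchy--Schwarz
follows the pattern of the classical Schur test. For the second
reading only, we use {\L}ojasiewicz's gradient inequality \cite{Loj},
with the summation argument of Attouch and Bolte \cite{AB}.

Section \ref{sec_method} recalls the method and contains the proofs.
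The proof for positive weights is complete at the end of section
\ref{sec_conv}, and section \ref{sec_zero} treats the weaker
hypotheses. Section \ref{sec_ex} gives the counterexamples, and
section \ref{sec_conc} concludes.

\section{The iteration and its convergence}\label{sec_method}

We keep the notation of \cite{KV07}, with a few additions.

\begin{center}
\begin{tabular}{|r||l|}
\hline
Symbol & Meaning\\
\hline
$n$, $m$ & numbers of raters and of items\\
$i\to j$ & rater $i$ evaluates item $j$\\
$m_i$ & number of items evaluated by $i$\\
$E_{ij}\in[0,1]$ & the rating, defined for $i\to j$\\
$r\in\R^m$ & a reputation vector\\
\hline
$\sumi$, $\sumj$, $\sumij$ & sums over $i$, over $j$, over both,
subject to $i\to j$\\
$\|x\|^2$ & $\sum_i m_ix_i^2$, for $x\in\R^n$\\
$H$ & a box $\prod_j[a_j,b_j]$ with $a_j\le E_{ij}\le b_j$ for
$i\to j$\\
\hline
\end{tabular}
\end{center}

\noindent Every rater gives, and every item receives, at least one
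rating. The box $H$ is fixed but arbitrary. It may be $[0,1]^m$ or
the smallest box containing the ratings.

\subsection{The model}

The belief divergence of a rater and the trust in a rating are
$$
d_i(r)=\frac1{m_i}\sumj(E_{ij}-r_j)^2,\qquad T_{ij}(r)=c_j-d_i(r).
$$
Statements about $T$ concern only the entries with $i\to j$. Put
$$
S_j(r)=\sumi T_{ij}(r),\qquad G_j(r)=\sumi T_{ij}(r)\,(E_{ij}-r_j).
$$
A \emph{solution} is a vector $r\in H$ with $T(r)\ge0$ and $G(r)=0$.
These are equations (1)--(4) of \cite{KV07} with the denominators
cleared.

\subsection{The algorithm}

If $T(r)\ge0$, one step takes $r$ to the vector $r^+\in H$ given by
$$
r_j^+=\frac1{S_j(r)}\sumi T_{ij}(r)E_{ij}.
$$
If $S_j(r)=0$, the whole column $j$ of $T(r)$ vanishes, and we let
$r_j^+$ be the plain average of the ratings of $j$. In both cases
\begin{equation}\label{eq_step}
G_j(r)=S_j(r)\,(r_j^+-r_j).
\end{equation}
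The algorithm starts from the vector $r^0$ of plain averages and sets
$r^{k+1}=(r^k)^+$.

In \cite{KV07} there is no rule for zero columns, but a zero
\emph{row} of $T$ is replaced by ones. That rule has no effect in
parts (a) and (b) of Theorem \ref{thm}. It would make part (c) false
(section \ref{sec_row}), so we omit it.

\subsection{The potential}\label{sec_pot}

Define
$$
\psi(r)=\|d(r)\|^2-2\sumij c_j(E_{ij}-r_j)^2 .
$$
For equal $c_j$ this is the function $\sumij T_{ij}^2$ of
\cite{KV07}, up to an additive constant.

When $r$ moves to $r+h$, the square $(E_{ij}-r_j)^2$ changes by
$\Delta_{ij}=h_j^2-2(E_{ij}-r_j)h_j$, so that
\begin{equation}\label{eq_d}
d_i(r+h)-d_i(r)=\frac1{m_i}\sumj\Delta_{ij}.
\end{equation}
Hence $\|d\|^2$ changes by
$\|d(r+h)-d(r)\|^2+2\sumij d_i(r)\Delta_{ij}$. Subtracting
$2\sumij c_j\Delta_{ij}$ gives the identity
\begin{equation}\label{eq_id}
\psi(r+h)-\psi(r)=\|d(r+h)-d(r)\|^2
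+\sum_j\bigl(4G_j(r)h_j-2S_j(r)h_j^2\bigr).
\end{equation}
In particular $\grad\psi=4G$. If $T(r)\ge0$, then \eqref{eq_step}
and \eqref{eq_id} give
\begin{equation}\label{eq_asc}
\psi(r^+)-\psi(r)=\|d(r^+)-d(r)\|^2+2\sum_jS_j(r)(r_j^+-r_j)^2\ge0 .
\end{equation}
This has two consequences.
\begin{itemize}
\item[\textbf{(i)}] \emph{If $T(r^k)\ge0$ for all $k$, every limit
point of $(r^k)$ is a solution.} Indeed $\psi(r^k)$ is nondecreasing
and bounded, so $S_j(r^k)(r_j^{k+1}-r_j^k)^2\to0$. Multiplying by the
bounded number $S_j(r^k)$ gives $G_j(r^k)^2\to0$.
\item[\textbf{(ii)}] \emph{If $T\ge0$ on $H$, every maximizer of
$\psi$ on $H$ is a solution.} At such a point all the terms of
\eqref{eq_asc} vanish, so $G=0$ by \eqref{eq_step}.
\end{itemize}

\subsection{Uniqueness and convergence}\label{sec_conv}

\begin{thm}\label{thm}
Let the ratings and their sparsity pattern be arbitrary.
\begin{itemize}
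\item[(a)] If $T>0$ on $H$, there is exactly one solution $r^*$. It
is the unique maximizer of $\psi$ on $H$, and $r^k\to r^*$.
\item[(b)] If $T\ge0$ on $H$, then $\psi$ has a unique maximizer
$r^*$ on $H$, and $r^k\to r^*$. This vector is a solution, and no
other solution has $T>0$.
\item[(c)] If $T(r^k)\ge0$ for every $k$, then $(r^k)$ converges to a
solution.
\end{itemize}
\end{thm}

For $H=[0,1]^m$ we have $d_i\le1$ on $H$. So (a) applies whenever all
$c_j>1$, and (b) whenever all $c_j\ge1$.

We treat uniqueness first. Put
$$
\tau_i(r)=\min_{j,\:i\to j}T_{ij}(r),\qquad
q_i(r,h)=\frac2{m_i}\Bigl(\sumj(E_{ij}-r_j)h_j\Bigr)^2 .
$$
Everything turns on the inequality
\begin{equation}\label{eq_stab}
\sum_iq_i(r,h)\le\sum_jS_j(r)h_j^2 ,
\end{equation}
which says that the second derivative of $\psi$ at $r$ in the
direction $h$ is nonpositive.

\begin{lem}\label{lem_bal}
Assume that $T\ge0$ on $H$ and that all $c_j>0$. Let each $r_j$ be
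the average of the ratings $E_{ij}$ with weights $w_{ij}>0$, and put
$\omega_i=\min_{j,\:i\to j}w_{ij}$. Then $T(r)>0$, and for all
$h\in\R^m$
$$
\sum_i\frac{\omega_i}{\tau_i(r)}\,q_i(r,h)\le\sumij w_{ij}h_j^2 .
$$
In particular, taking $w=T(r)$, every solution $r$ with $T(r)>0$
satisfies \eqref{eq_stab} for all $h$.
\end{lem}

\begin{proof}
Let $u_{ij}=|E_{ij}-r_j|$. A primed sum runs over the pairs $i\to j$
with $u_{ij}>0$. For such a pair, let $\rho_{ij}$ be the distance
that $r_j$ can move away from $E_{ij}$ inside the box:
$$
\rho_{ij}=r_j-a_j\ \text{ if }E_{ij}>r_j,\qquad
\rho_{ij}=b_j-r_j\ \text{ if }E_{ij}<r_j .
$$

Fix an item $j$. The ratings on the two sides of $r_j$ balance, so
$$
\sum_{i:\,E_{ij}>r_j}w_{ij}u_{ij}=\sum_{i:\,E_{ij}<r_j}w_{ij}u_{ij}
\le(r_j-a_j)\sum_{i:\,E_{ij}<r_j}w_{ij}.
$$
The same holds with the two sides exchanged and $b_j-r_j$ in place of
$r_j-a_j$. Thus every $\rho_{ij}$ is positive. Dividing and adding,
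we obtain
\begin{equation}\label{eq_col}
\sideset{}{'}\sum_i w_{ij}\frac{u_{ij}}{\rho_{ij}}\le\sumi w_{ij}.
\end{equation}

Now fix a rater $i$, and move each $r_j$ with $u_{ij}>0$ by
$\rho_{ij}$ away from $E_{ij}$. Each $u_{ij}^2$ concerned grows by at
least $2u_{ij}\rho_{ij}$. The new point lies in $H$, where
$\tau_i\ge0$. Therefore
\begin{equation}\label{eq_row}
\frac2{m_i}\sideset{}{'}\sum_j u_{ij}\rho_{ij}\le\tau_i(r).
\end{equation}
This gives $\tau_i(r)>0$ if the sum is not empty. If it is empty,
then $d_i(r)=0$, and $\tau_i(r)>0$ because all $c_j>0$. By
Cauchy--Schwarz and \eqref{eq_row},
$$
q_i(r,h)\le\frac2{m_i}
\Bigl(\sideset{}{'}\sum_j u_{ij}\rho_{ij}\Bigr)
\Bigl(\sideset{}{'}\sum_j\frac{u_{ij}}{\rho_{ij}}h_j^2\Bigr)
\le\tau_i(r)\sideset{}{'}\sum_j\frac{u_{ij}}{\rho_{ij}}h_j^2 .
$$
Multiply by $\omega_i/\tau_i(r)$, use $\omega_i\le w_{ij}$, sum over
$i$ and apply \eqref{eq_col}.
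\end{proof}

\begin{lem}\label{lem_line}
If $r$ and $r+h$ are distinct solutions and \eqref{eq_stab} holds for
this $r$ and $h$, then $\psi(r+h)<\psi(r)$.
\end{lem}

\begin{proof}
Since $G(r)=0$, equations \eqref{eq_d} and \eqref{eq_id} give
$p(t):=\psi(r+th)-\psi(r)=\alpha t^2+\beta t^3+\gamma t^4$, with
$$
\alpha=2\sum_iq_i(r,h)-2\sum_jS_j(r)h_j^2\le0,\qquad
\gamma=\sum_i\frac1{m_i}\Bigl(\sumj h_j^2\Bigr)^2>0 .
$$
Since $G(r+h)=0$, we have $p'(1)=0$. Hence
$3p(1)=3p(1)-p'(1)=\alpha-\gamma<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(a)]
If there were two solutions, the lemmas would give each of them a
larger value of $\psi$ than the other. So there is at most one. As
$H$ is compact, $\psi$ has a maximizer on $H$ and $(r^k)$ has a limit
point. By (i) and (ii), all maximizers and all limit points are
solutions. They therefore coincide, and $(r^k)$ converges.
\end{proof}

The same proof works for any starting point in $H$.

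\subsection{Vanishing weights}\label{sec_zero}

Under the weaker hypotheses, some weights, and even some denominators
$S_j$, may tend to zero. We therefore follow the divergences
$d(r^k)$ first, and return to the reputations afterwards.

\begin{proof}[Proof of Theorem \ref{thm}(c)]
Let $\ell=\lim\psi(r^k)$, $e_k=\ell-\psi(r^k)$ and
$\delta_k=\|d(r^{k+1})-d(r^k)\|$. By \eqref{eq_asc},
$\delta_k^2\le e_k-e_{k+1}$, so $\delta_k\to0$.

\emph{Step 1: $d(r^k)$ converges.} This is clear if some $e_k=0$, so
let all $e_k>0$. {\L}ojasiewicz's inequality \cite{Loj} (see also
\cite{BDL}) states that for a real analytic function $f$ and a point
$a$, there are $\nu\in(0,1)$ and $C>0$ such that
$|f(x)-f(a)|^\nu\le C|\grad f(x)|$ near $a$. Cover the compact set
$H\cap\psi^{-1}(\ell)$ by finitely many such neighbourhoods and take
the largest $\nu$ and $C$. Then $e_k^\nu\le4C|G(r^k)|$ for large $k$.
Next, $\sumi T_{ij}(r^{k-1})(E_{ij}-r_j^k)=0$ by \eqref{eq_step}, so
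$$
G_j(r^k)=\sumi\bigl(d_i(r^{k-1})-d_i(r^k)\bigr)(E_{ij}-r_j^k).
$$
Thus $e_k^\nu/(1-\nu)\le C'\delta_{k-1}$ for some $C'$ and all large
$k$. By concavity of $x^{1-\nu}$,
$$
\delta_k^2\le e_k-e_{k+1}
\le\frac{e_k^\nu}{1-\nu}\bigl(e_k^{1-\nu}-e_{k+1}^{1-\nu}\bigr)
\le\delta_{k-1}\,C'\bigl(e_k^{1-\nu}-e_{k+1}^{1-\nu}\bigr).
$$
It follows that
$2\delta_k\le\delta_{k-1}+C'(e_k^{1-\nu}-e_{k+1}^{1-\nu})$, and
summation gives $\sum_k\delta_k<\infty$.

\emph{Step 2: $r^k$ converges.} Let $x,y$ be limit points and
$J=\{j:x_j\ne y_j\}$. By Step 1, $d(x)=d(y)$. By (i),
$0=G_j(x)-G_j(y)=S_j(x)(y_j-x_j)$. So the columns $j\in J$ of
$T(x)\ge0$ vanish, that is, $c_j=d_i(x)$ whenever $i\to j\in J$. For
these pairs $T_{ij}(r^k)=d_i(x)-d_i(r^k)$, and hence
\begin{align*}
0&=\sum_i\bigl(d_i(x)-d_i(r^k)\bigr)\,m_i\bigl(d_i(y)-d_i(x)\bigr)\\
&=\sum_{j\in J}\ \sumi T_{ij}(r^k)
\bigl[(E_{ij}-y_j)^2-(E_{ij}-x_j)^2\bigr]\\
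&=\sum_{j\in J}S_j(r^k)\bigl[(r_j^{k+1}-y_j)^2-(r_j^{k+1}-x_j)^2\bigr].
\end{align*}
The last equality holds because the bracket is affine in $E_{ij}$.
When $r^{k+1}$ is close to $x$, all the brackets in the last line are
positive. Then $S_j(r^k)=0$ for $j\in J$, and $r_j^{k+1}$ is the
plain average $r_j^0$. So $x_j=r_j^0$ for $j\in J$, and by symmetry
$y_j=r_j^0$. Hence $J$ is empty. The limit is a solution by (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
If $c_j=0$, the hypothesis forces $a_j=b_j$. Replacing $c_j$ by $1$
then changes neither the iterates, nor the solutions, nor $\psi$ on
$H$. So let all $c_j>0$. By Lemma \ref{lem_bal} and induction,
$T(r^k)>0$ for all $k$, and for $k\ge1$
\begin{equation}\label{eq_run}
\sum_i\frac{\tau_i(r^{k-1})}{\tau_i(r^k)}\,q_i(r^k,h)
\le\sum_jS_j(r^{k-1})h_j^2 .
\end{equation}
By (c), $r^k$ tends to a solution $r^*$. Fix $h$ and
$\varepsilon\in(0,1)$. By continuity, for all $k$ larger than some
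$K$,
$$
(1-\varepsilon)\sum_i\frac{\tau_i(r^{k-1})}{\tau_i(r^k)}\,q_i(r^*,h)
\le\sum_jS_j(r^*)h_j^2+\varepsilon .
$$
Average this over $K<k\le K+N$. For each $i$, the arithmetic mean of
the ratios is at least their geometric mean, which is at least
$(\tau_i(r^K)/\max_jc_j)^{1/N}$. Letting $N\to\infty$ and then
$\varepsilon\to0$ gives \eqref{eq_stab} at $r^*$ for every $h$.

By Lemma \ref{lem_line}, $\psi(s)<\psi(r^*)$ for every other solution
$s$. By (ii), $r^*$ is then the unique maximizer. If such an $s$ had
$T(s)>0$, the two lemmas would also give $\psi(r^*)<\psi(s)$, which
is impossible.
\end{proof}

Let us note that (b) does not depend on {\L}ojasiewicz's inequality,
because Step 1 can then be replaced as follows. Suppose that two
distinct limit points $x$ and $x+h$ lie in the relative interior of
the same face of $H$. If $\tau_i(x)=0$, then $x$ maximizes $d_i$ on
$H$. So $x_j\in\{a_j,b_j\}$ and $h_j=0$ for all $j$ with $i\to j$,
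whence $q_i(\,\cdot\,,h)=0$. Let $r^k\to x$ along a subsequence.
Since $\delta_k\to0$, we have $S_j(r^{k-1})\to S_j(x)$, and the
ratios in \eqref{eq_run} with $\tau_i(x)>0$ tend to $1$. Thus
\eqref{eq_stab} holds for $x$ and $h$, and Lemma \ref{lem_line}
contradicts $\psi(x+h)=\psi(x)=\ell$. So there are finitely many
limit points, and $\delta_k\to0$ forces $d(r^k)$ to converge.

\section{Examples}\label{sec_ex}

Three small examples show where the statement and the sketch in
\cite{KV07} need correction. In all of them $H=[0,1]^m$.

\subsection{Several solutions}\label{sec_several}

Take one item with the two ratings $0$ and $1$, and $c>1/4$. The
iteration stays at $1/2$, with positive weights at each step. Writing
$r=\frac12+x$, we find
$$
G(r)=2x\bigl(x^2-c+\tfrac34\bigr),\qquad
\psi(r)-\psi(\tfrac12)=f(x):=2x^4-(4c-3)x^2 .
$$
For $3/4<c\le1$ there are two further solutions
$x=\pm\sqrt{c-3/4}$, with weights $\frac12-x$ and $\frac12+x$. These
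weights are positive if $c<1$. So uniqueness of the solution, true
for $c>1$ by (a), fails at $c=1$. Uniqueness among solutions with
$T>0$, true for $c=1$ by (b), fails for $3/4<c<1$. For $c=13/16$ the
solutions are $\frac14,\frac12,\frac34$, whereas the maximizers of
$\psi$ are $0$ and $1$. Neither description of the limit in
\cite{KV07} can therefore be added to (c).

\subsection{Resetting zero rows}\label{sec_row}

Take one item with ratings $0,0,0,L$, where $L=\sqrt{2/3}$, and
$c=3/8$. At $r^0=L/4$ the weights are $\frac13,\frac13,\frac13,0$. If
the zero row is replaced by $1$, the next iterate is $L/2$. There all
four weights equal $5/24$, and the iteration returns to $L/4$. It
cycles forever, although $T\ge0$ at each step.

\subsection{Lack of quasiconcavity}

Take two copies of the example of section \ref{sec_several}, with
disjoint raters and $1<c<3/2$. Then $T>0$ on $H$, and $\psi$ equals
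$f(x_1)+f(x_2)$ up to a constant. Since $f''(\frac12)=12-8c>0$, the
function $f$ is strictly convex near $\frac12$. For distinct $x,y$
slightly below $\frac12$, the value of $\psi$ at the midpoint of
$(x,y)$ and $(y,x)$ is smaller than its common value at these two
points. So $\psi$ is not quasiconcave, although (a) applies.

\section{Conclusion and Open Question}\label{sec_conc}

The potential need not be quasiconcave on the box, and the proof does
not need it to be. It is enough to know the sign of its curvature at
the solutions. When the trust is positive on the box, this sign
follows from the balance of a weighted average, and uniqueness and
convergence follow at once.

Smaller parameters penalize outliers more strongly. For them, the
iteration without the row reset converges as long as the trust stays
nonnegative. By Lemma \ref{lem_line}, at most one solution satisfies
\eqref{eq_stab} in every direction, whatever the $c_j$. We have not
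determined when, outside the range of (b), the iteration started from
the plain averages finds such a solution.

\begin{thebibliography}{99}

\bibitem{KV07} C.~de Kerchove and P.~Van Dooren, \emph{Iterative
filtering for a dynamical reputation system}, arXiv:0711.3964, 2007.

\bibitem{KV10} C.~de Kerchove and P.~Van Dooren, \emph{Iterative
filtering in reputation systems}, SIAM J. Matrix Anal. Appl. 31(4),
pp.~1812--1834, 2010.

\bibitem{KV09} C.~de Kerchove and P.~Van Dooren, \emph{Reputation
systems and nonnegativity}, in Positive Systems, Springer,
pp.~3--16, 2009.

\bibitem{K09} C.~de Kerchove, \emph{Ranking Large Networks:
Leadership, Optimization and Distrust}, PhD thesis, Universit\'e
catholique de Louvain, 2009.

\bibitem{Li} R.-H.~Li, J.~X.~Yu, X.~Huang and H.~Cheng, \emph{Robust
reputation-based ranking on bipartite rating networks}, Proc. SIAM
International Conference on Data Mining, pp.~612--623, 2012.

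\bibitem{Saude} J.~Sa\'ude, G.~Ramos, C.~Caleiro and S.~Kar,
\emph{Robust reputation-based ranking on multipartite rating
networks}, arXiv:1705.00947, 2017.

\bibitem{HL} D.~R.~Hunter and K.~Lange, \emph{A tutorial on MM
algorithms}, Amer. Statist. 58(1), pp.~30--37, 2004.

\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Une propri\'et\'e topologique
des sous-ensembles analytiques r\'eels}, in Les \'Equations aux
D\'eriv\'ees Partielles, CNRS, Paris, pp.~87--89, 1963.

\bibitem{AB} H.~Attouch and J.~Bolte, \emph{On the convergence of the
proximal algorithm for nonsmooth functions involving analytic
features}, Math. Program. 116, pp.~5--16, 2009.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis, \emph{The
{\L}ojasiewicz inequality for nonsmooth subanalytic functions with
applications to subgradient dynamical systems}, SIAM J. Optim. 17(4),
pp.~1205--1223, 2007.

\end{thebibliography}

\end{document}
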